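\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\nat}{nat}
\DeclareMathOperator{\unc}{unc}
\DeclareMathOperator{\lex}{lex}
\DeclareMathOperator{\diff}{diff}
\DeclareMathOperator{\minidx}{minidx}
\DeclareMathOperator{\maxidx}{maxidx}

\title{Natural revision is the most naive conditional-preserving
minimal change:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A connected preorder on finitely many models may have many minimal
changes that accept a consistent conditional. Liberatore's uniqueness
theorem singles out one: among those that preserve the conditionals,
natural revision alone is maximally naive. His proof eliminates the
alternatives by a series of local repairs. This article replaces them
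with one step. Fix a model, and lift all models that are at least as
plausible as it both before and after a change. The lift alters no
comparison that the change did not. Every alternative in the theorem is
therefore a lift, and natural revision lifts the largest set. The proof
takes about a page and shows that natural revision is strictly more
naive than each alternative.
\end{abstract}

\section{Introduction}

Marta is waiting for the ferry, and the wind is rising.

The only other way home is the coastal bus. It seldom runs, and a storm
that stops the ferry usually floods the road too. She sees four
scenarios. From the most to the least believed:

\begin{center}
\begin{tabular}{ll}
$K$  & the ferry is cancelled and the bus does not run \\
$I$  & the ferry sails and the bus does not run \\
$I'$ & the ferry sails and the bus runs \\
$J$  & the ferry is cancelled and the bus runs
\end{tabular}
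\end{center}

The clerk looks up from the ticket counter. ``If the ferry is cancelled,
the bus runs.''

Now $J$ has to get ahead of $K$. Two scenarios stand between them, and
the clerk spoke of neither. Marta can keep these two in their order and
still change her mind in three ways, none with a superfluous change:
\[
[J,K,I,I'] \qquad\qquad [I,J,K,I'] \qquad\qquad [I,I',J,K].
\]

The third is the kindest to the scenarios the clerk did not mention.
Nobody denied that the ferry sails, and Marta ends up believing it does.
Liberatore~\cite{Lib23a} calls this attitude \emph{naivety}. The third
order is what his extension of natural revision~\cite{Spo88,Bou96} to
conditionals produces.

His main theorem says that this is no accident. Take a connected
preorder on the models of a finite alphabet and a conditional $P>A$ with
$P \wedge A$ consistent. Consider the minimal changes that satisfy $P>A$
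and preserve the conditionals, that is, keep the order within each of
$\neg P$, $P \wedge A$ and $P \wedge \neg A$. Natural revision is the
only maximally naive one~\cite[Theorem~13]{Lib23a}.

The original proof examines how the three groups of models may slide past
each other and rules out one kind of movement at a time. Marta's three
orders suggest a shortcut. Each lifts a set of scenarios to the top and
does nothing else. The sets are $\{J\}$, $\{I,J\}$ and $\{I,I',J\}$.
Natural revision lifts the largest.

This article proves that the same happens in general. The set to lift can
be read off the changed order: it comprises the models that are at least
as believed as $J$ both before and after the change. One application of
transitivity shows that lifting it changes no more. Comparing the minimal
changes is then comparing nested sets.

Section~\ref{preliminaries} fixes the notation. Sections~\ref{accepting}
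and~\ref{choosing} explain the argument, Section~\ref{related} relates it
to earlier work, and Section~\ref{conclusions} concludes. The formal
definitions and the complete proof are in Appendices~\ref{app-natural},
\ref{app-minimal} and~\ref{app-naivety}; they assume no result from the
literature. Appendix~\ref{app-uncontingent} adds the identity that gives
Liberatore's article its title.

\section{Preliminaries: orders, lifts and conditionals}
\label{preliminaries}

The notation follows~\cite{Lib23a}. Formulae are propositional, over a
finite alphabet, and are identified with their sets of models.
Juxtaposition is intersection: $P\neg A$ is the set of models of
$P \wedge \neg A$.

An \emph{order} is a connected preorder on the models: a reflexive and
transitive relation in which every two models are comparable. The
comparison $I \leq_C J$ reads ``$I$ is at least as believed as $J$ in
$C$'', and $I <_C J$ is its strict version. An order is written as the
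list of its classes $C=[C(0),\ldots,C(m)]$, the most believed first.
Empty classes are allowed and do not affect the relation.

For a consistent formula $F$, the set of its minimal models in $C$ is
$\min(F)$. The indices of the first and the last class of $C$ that meet
$F$ are $\minidx(F)$ and $\maxidx(F)$.

\emph{Lifting} a set of models $U$ is lexicographically revising by
it~\cite{NPP03}:
\[
C\lex(U) = [\,C(0)U,\ldots,C(m)U,\;
C(0)\setminus U,\ldots,C(m)\setminus U\,].
\]
A model of $C(i)$ has index $i$ in this list if it is in $U$, and index
$m+1+i$ otherwise. The lift compares two models as $C$ does, with one
exception:
\begin{equation}
\label{exception}
\text{if $I \in U$, $K \notin U$ and $K \leq_C I$, the lift makes $I<K$.}
\end{equation}

A conditional $P>A$ is \emph{consistent} if $PA$ has a model. This is
assumed throughout, since natural revision is otherwise undefined. An
order \emph{satisfies} $P>A$ if its minimal models of $P$ are all in $A$.
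Equivalently, some model of $PA$ is strictly less than all models of
$P\neg A$; in that case, so is every minimal model of $PA$.

\section{Accepting a conditional}
\label{accepting}

\subsection{Natural revision}

Let $J$ be a most believed model of $PA$. The obstacles to $P>A$ are the
models of $P\neg A$ that are at least as believed as $J$. Natural
revision drops them just below $J$. Seen from the other side, it lifts
the set $S$ of all the other models that are at least as believed as
$J$.\footnote{Definition~\ref{def-natural} and Lemma~\ref{natural-lift}.}

\subsection{The other minimal changes}

Let $D$ be any order that satisfies $P>A$ and preserves the conditionals.
It may differ from $C$ in a complicated way. Still, $C$ and $D$ agree
that certain models are at least as believed as $J$. Call their set $U$.

Lifting $U$ already satisfies $P>A$, and every change it makes is also
made by $D$.\footnote{Lemma~\ref{common-lift} and the proof of
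Theorem~\ref{main}.} If $D$ is a minimal change, it cannot do anything
more. It is the lift of $U$.

For example, Marta could turn $[K,I,I',J]$ into $[J,I,I',K]$. Then
$U=\{J\}$, whose lift is $[J,K,I,I']$. The lift keeps what was needed and
undoes the fall of $K$ below $I$ and $I'$.

\section{Choosing by naivety}
\label{choosing}

\subsection{The largest lift wins}

Naivety favors the orders where the models of $\neg P$ fare best against
the other models.\footnote{Definition~\ref{def-naive}.} The set $U$ is
contained in $S$, and only models of $\neg P$ may be missing from it.
Lifting these as well helps them against the models of $P$. It does not
harm any model of $\neg P$, since the order within $\neg P$ is preserved
either way. Natural revision is therefore more naive than
$D$.\footnote{Theorem~\ref{main}.}

\subsection{Preservation is needed}

Conditional preservation cannot be dropped from the theorem. Let
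$C=[K,J,I,J']$, where $P\neg A=\{K\}$, $PA=\{J,J'\}$ and $\neg P=\{I\}$.
Natural revision gives $[J,K,I,J']$.

The order $[I,J',K,J]$ also satisfies $P>A$ and is strictly more naive.
It is a minimal change too. An order that changes no more keeps $K<J$ and
$I<J'$; to satisfy $P>A$ it needs $J'<K$; these three comparisons leave
no other choice. Only preservation excludes this order, because it swaps
$J$ and $J'$.

\section{Related work}
\label{related}

\subsection{Liberatore, Natural revision is con\-tin\-gent\-ly-conditionalized
revision, 2023}

The uniqueness theorem and the definition of naivety are due to
Liberatore~\cite{Lib23a}, who uses the conditional preservation of
Kern-Isberner~\cite{Ker99}. His proof takes a minimal preserving change
that is at least as naive as natural revision and excludes five kinds of
movement in turn. Four of the five steps select a misplaced pair at
minimal distance and repair it. The last paragraph of the proof relies on
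a separate argument for the minimality of natural revision, his
Theorem~4.

Here, Lemma~\ref{common-lift} replaces the repairs and also yields
minimality. No assumption is made on the naivety of the competing order.
The proof thereby covers explicitly a case the original does not address:
a competitor that might be incomparable with natural revision.

Rewriting revisions as lexicographic revisions is not new. Liberatore
does it for propositional natural revision~\cite{Lib23b} and for
uncontingent revision~\cite[Theorem~22]{Lib23a}.

\subsection{Chandler and Booth, Revision by Conditionals: From Hook to
Arrow, 2020}

The lift of $S$ in Lemma~\ref{natural-lift} is the construction of
Chandler and Booth~\cite[Definition~4 and Section~3.4]{CB20}. Their
Theorem~1 says that it changes the fewest comparisons among the orders
that satisfy $P>A$ and keep the order within the whole of
$P \rightarrow A$, and that no other such order changes as few.

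For these orders the set $U$ is always $S$. That case of
Lemma~\ref{common-lift} is in substance their result. It does not give
Liberatore's theorem, where $\neg P$ may move against $PA$: Marta's first
two orders are outside its scope. The step added here is to let the
lifted set depend on the competing order.

\subsection{Kemeny, Mathematics without numbers, 1959}

That an order changes only comparisons that $D$ also changes is Kemeny's
notion of lying between $C$ and $D$~\cite{Kem59}. In these terms,
Lemma~\ref{common-lift} constructs an order between two given ones.

\section{Conclusions}
\label{conclusions}

A minimal change that accepts a consistent conditional and preserves the
conditionals is the lift of a set. All these sets are contained in the
one natural revision lifts, and have the same models of $P$. The
uniqueness theorem follows.

The argument rests on a single model $J$, which separates the lifted
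models from the others in the changed order. Revising by several
conditionals at once provides one such model for each. Whether their
lifts combine into a similar description is not settled here.

\appendix

\section{Natural revision}
\label{app-natural}

\begin{definition}[\cite{Lib23a}]
\label{def-natural}
Let $p=\minidx(P)$ and $k=\minidx(PA)$. The \emph{natural revision} of
$C$ by the consistent conditional $P>A$ is
\begin{align*}
C\nat(P>A) = [\,& C(0),\ldots,C(p-1), \\
& C(p)\setminus P\neg A,\ldots,C(k)\setminus P\neg A, \\
& C(p)P\neg A,\ldots,C(k)P\neg A, \\
& C(k+1),\ldots,C(m)\,].
\end{align*}
\end{definition}

This list is a lift, the one of Chandler and Booth~\cite{CB20}.

\begin{lemma}
\label{natural-lift}
If $J \in \min(PA)$ and $S=\{I \mid I \leq_C J\}\setminus P\neg A$, then
$C\nat(P>A)=C\lex(S)$.
\end{lemma}

\begin{proof}
The set $S$ is $(C(0)\cup\cdots\cup C(k))\setminus P\neg A$, and no class
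before $C(p)$ meets $P$. Up to empty classes, the first two lines of
Definition~\ref{def-natural} are the classes of $C$ restricted to $S$,
and the last two are the classes of $C$ restricted to its complement.
\end{proof}

\section{Minimal change}
\label{app-minimal}

Orders are sets of pairs of models. A change is measured by the pairs it
adds or removes.

\begin{definition}[\cite{Lib23a}]
Let $\diff(C,D)=(C\setminus D)\cup(D\setminus C)$. An order $E$ is
\emph{at least as close} to $C$ as $D$ if
$\diff(C,E)\subseteq\diff(C,D)$, and \emph{strictly closer} if the
containment is proper.
\end{definition}

In other words, $E$ agrees with $C$ wherever $D$ does. Two orders with
the same difference from $C$ are equal.

\begin{definition}
An order \emph{preserves the conditionals} if it coincides with $C$
within each of $\neg P$, $PA$ and $P\neg A$. A \emph{candidate} is an
order that satisfies $P>A$ and preserves the conditionals. A candidate is
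\emph{minimal} if no order satisfying $P>A$ is strictly closer to $C$.
\end{definition}

An order at least as close to $C$ as a candidate preserves the
conditionals, since it agrees with $C$ wherever the candidate does.
Minimality is therefore the same whether a candidate is compared with all
orders satisfying $P>A$ or only with the other candidates.

The key lemma does not involve conditionals at all.

\begin{lemma}
\label{common-lift}
Let $C$ and $D$ be orders, $J$ a model, and
\[
U=\{I \mid I \leq_C J \text{ and } I \leq_D J\}.
\]
Then $C\lex(U)$ is at least as close to $C$ as $D$.
\end{lemma}

\begin{proof}
By~(\ref{exception}), the lift departs from $C$ only by making $I<K$ when
$I \in U$, $K \notin U$ and $K \leq_C I$. It suffices to show that $D$
does the same. Since $K \leq_C I \leq_C J$ and $K \notin U$, the
comparison $K \leq_D J$ fails. Hence $I \leq_D J <_D K$.
\end{proof}

\section{Naivety}
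\label{app-naivety}

Liberatore measures the strength of a model $I$ by the two sets
$\{K \mid I \leq K\}$ and $\{K \mid I<K\}$, and compares orders by
containment of these sets for the models of $\neg P$. Spelled out, his
definition is the following.

\begin{definition}[\cite{Lib23a}]
\label{def-naive}
An order $E$ is \emph{at least as naive} as $D$ if, for every
$I \in \neg P$ and every model $K$,
\[
I \leq_D K \text{ implies } I \leq_E K,
\qquad\text{and}\qquad
I <_D K \text{ implies } I <_E K.
\]
It is \emph{strictly more naive} if, in addition, $D$ is not at least as
naive as $E$.
\end{definition}

\begin{theorem}
\label{main}
For every order $C$ and consistent conditional $P>A$, the natural
revision $N=C\nat(P>A)$ is a minimal candidate and is strictly more naive
than every other minimal candidate. In particular, it is the only
maximally naive minimal candidate.
\end{theorem}

\begin{proof}
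Fix $J \in \min(PA)$, and write $N=C\lex(S)$ as in
Lemma~\ref{natural-lift}.

For a candidate $D$, let $U$ be the set in Lemma~\ref{common-lift}. Since
$D$ orders $PA$ as $C$ does, $U$ and $S$ contain the same models of $PA$,
namely $\min(PA)$, and $J$ is minimal in $PA$ also in $D$. Since $D$
satisfies $P>A$, it puts $J$ strictly before all of $P\neg A$, so $U$
contains no model of $P\neg A$. Therefore,
\begin{equation}
\label{nested}
J \in U \subseteq S
\qquad\text{and}\qquad
S\setminus U \subseteq \neg P.
\end{equation}
Lifting a set that contains $J$ and no model of $P\neg A$ satisfies
$P>A$. This applies to both $S$ and $U$.

\medskip\noindent
\emph{$N$ is a minimal candidate.}
By~(\ref{exception}), $N$ only changes pairs with $I \in S$,
$K \notin S$ and $K \leq_C I \leq_C J$. In such a pair $K$ is in
$P\neg A$ and $I$ is not. Thus $N$ preserves the conditionals and is a
candidate.

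Let $D$ satisfy $P>A$ and be at least as close to $C$ as $N$; it is then
a candidate too. Every $I \in S$ has $I \leq J$ in both $C$ and $N$,
hence in $D$. Thus $U=S$. By Lemma~\ref{common-lift}, $N$ is at least as
close to $C$ as $D$, so $D$ is not strictly closer.

\medskip\noindent
\emph{$N$ is strictly more naive than every other minimal candidate $D$.}
The order $C\lex(U)$ satisfies $P>A$ and, by Lemma~\ref{common-lift}, is
at least as close to $C$ as $D$. Minimality gives $D=C\lex(U)$.

Let $I \in \neg P$. If $K \in \neg P$, both $D$ and $N$ compare $I$ and
$K$ as $C$ does. If $K \in P$, then by~(\ref{nested}) $K$ has the same
index in the lists $C\lex(U)$ and $C\lex(S)$, while the index of $I$ in
the second is at most its index in the first. Either way, $I \leq_D K$
implies $I \leq_N K$ and $I <_D K$ implies $I <_N K$. So $N$ is at least
as naive as $D$.

Since $D \neq N$, some model $I$ is in $S\setminus U$, and it is in
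$\neg P$ by~(\ref{nested}). It has $I \leq_N J$ but $J <_D I$. So $D$ is
not at least as naive as $N$.
\end{proof}

\section{Uncontingent revision}
\label{app-uncontingent}

The \emph{uncontingent revision} $C\unc(P>A)$ is the list in
Definition~\ref{def-natural} with $k=\maxidx(PA)$ instead of
$k=\minidx(PA)$. The identity that links it to natural
revision~\cite[Theorem~19]{Lib23a} is independent of Theorem~\ref{main}.
It is included for completeness, with Liberatore's calculation in
condensed form.

\begin{theorem}
Let $P>A$ be consistent, and let $Q$ comprise the models of $P$ that are
at least as believed in $C$ as those of $\min(PA)$. Then
$C\nat(P>A)=C\unc(Q>A)$.
\end{theorem}

\begin{proof}
Let $k=\minidx(PA)$, so that $Q=P\,(C(0)\cup\cdots\cup C(k))$. Then
$\minidx(Q)=\minidx(P)$. Also $QA=\min(PA)$, which gives $\maxidx(QA)=k$.
Finally, $C(i)Q\neg A=C(i)P\neg A$ for every $i \leq k$. The two lists
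coincide term by term.
\end{proof}

\end{document}
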